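\documentclass[10pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\kk}{\mathfrak{k}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf Almost Sure Stability for MFSDEs with Multiple Defaults\\ and Non-nested Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.6in}
\noindent{\bf Abstract.} We study the almost sure stability of mean-field stochastic differential equations driven by Brownian motion and Poisson defaults. The equations contain the conditional expectations of several observers. Each observer sees a fixed part of the noise, and the expectations need not commute. First we treat positive nonlinear equations with random coefficients, linear growth, bounded proportional noise and positive interaction with every observer. The state stays almost surely within a polynomial factor of its expectation given the common knowledge of the observers. Thus, for a wealth equation with linear drift, only noise that is common knowledge can stabilize, and we solve the stabilization and long-run investment problems explicitly. Next we treat linear systems with constant coefficients of arbitrary sign, assuming that whatever two observers share is known to all. We determine the worst almost sure growth rate of the state and its iterated expectations, over square integrable random initial states, from countably many finite-dimensional SDEs. The formula is exact for scalar equations, in the absence of common knowledge, and under an irreducibility condition. In the remaining case we obtain two-sided bounds.
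\end{minipage}
\end{center}

\section{Introduction}

Multiplicative noise can stabilize an unstable system. The solution of $dX=aX\,dt+\sigma X\,dB$ has almost sure exponent $a-\sigma^2/2$, although its mean grows at rate $a$. This gap underlies the theory of stabilization by noise \cite{Kh,Mao} and growth-optimal investment \cite{Kelly}. Mean square estimates cannot exploit it.

For a mean-field stochastic differential equation (MFSDE), expectations of the state act back on the trajectory. Gou, Huang, Wang and Kang \cite{GHWK} introduced controlled MFSDEs with multiple defaults in which the state is conditioned on one filtration $\mathcal M$ and the control on another filtration $\mathcal G$. No inclusion between the two is imposed. Under a linear feedback, the closed loop therefore contains
$$\E[X_t|\mathcal M_t],\qquad \E[X_t|\mathcal G_t],\qquad \E\big[\E[X_t|\mathcal M_t]\big|\mathcal G_t\big].$$
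They give a sufficient condition for mean square stability. They point to the almost sure stability of the nonlinear equation as a difficult question, and study it only for a scalar linear wealth equation. The following variant of that equation shows what is at stake.

\begin{prob}\label{p1}
Let $B^1,B^2$ be independent Brownian motions. Let $\mathcal M$ be generated by $B^1$, and $\mathcal G$ by $B^1+\varepsilon B^2$. For $\delta_1,\delta_2>0$, find the almost sure growth rate of
$$dX_t=\big(aX_t+\delta_1\E[X_t|\mathcal M_t]+\delta_2\E[X_t|\mathcal G_t]\big)dt+\sigma X_t\,dB^1_t,\qquad X_0=1.$$
\end{prob}

We shall see that the rate is $a+\delta_1+\delta_2-\sigma^2/2$ when $\varepsilon=0$, and $a+\delta_1+\delta_2$ for every $\varepsilon\neq0$. An arbitrarily small difference in information removes the whole stabilizing effect.

To our knowledge, existing results do not cover Problem \ref{p1}. Sufficient conditions for pathwise stability of McKean--Vlasov equations are given in \cite{DQ,KMP}. For linear equations with one expectation, mean square stability and stabilizability are treated in \cite{HLY} and characterized by Sun, Yuan and Zuo \cite{SYZ}. Several expectation operators occur in the control problems of \cite{SWX,WY}, but there they commute, so finitely many filtering equations form a closed system. Without commutation, each iterated expectation is driven by a longer one. This is the infinite regress described by Townsend \cite{Town}; see \cite{Bab} for recent work on games with additive Gaussian noise.

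Our first purpose is to identify the almost sure exponent of positive nonlinear equations with any finite number of observers. Our second purpose is to compute the exponent of linear systems without positivity, where expectations of different orders can cancel. Throughout, defaults have constant intensities and each observer sees a fixed part of the noise. The main contributions are as follows.
\begin{itemize}
\item[(i)] For positive equations with linear growth, bounded proportional noise and positive interaction with every observer, almost surely $t^{-q}\le X_t/\E[X_t|\mathcal C_t]\le t^q$ for large $t$, where $\mathcal C$ is the intersection of the observers' filtrations (Theorem \ref{main1}). The coefficients may be nonlinear, random and controlled.
\item[(ii)] For a controlled wealth equation with a compact convex control set, we find the smallest and the largest almost sure growth rate over all controls (Theorem \ref{invest}).
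\item[(iii)] For linear systems with constant coefficients, in which whatever two observers share is public, we reduce the growth rate of the whole hierarchy of expectations to finite-dimensional SDEs (Theorem \ref{main2}). The information assumption always holds for two observers. The reduction is exact in dimension one, without common knowledge, or under irreducibility, and gives two-sided bounds otherwise.
\end{itemize}

Several ideas are borrowed. The link between iterated expectations and common knowledge is due to Samet \cite{Samet}, and the discontinuity in Problem \ref{p1} recalls Rubinstein's example \cite{Rub}. With one ordinary expectation, it is familiar that pooling restores the mean growth rate \cite{BM}. The proof of (i) uses Borell's reverse hypercontractivity \cite{Bor}. The proof of (iii) uses spaces of analytic functions, as in the theory of transfer operators \cite{Rue}, and a form of Richardson extrapolation.

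Section 2 describes the noise and the information. Section 3 treats nonlinear equations and the investment problem. Section 4 treats linear systems, and Section 5 concludes.

\section{Problem Formulation}

Let $B$ be a Brownian motion in $\R^{d_0}$. Let $Z$ be a finite, possibly empty, set of default types, and let $\mathbb H^z$ be a Poisson process of intensity $\gamma_z>0$ which counts the defaults of type $z$. These processes are independent and indexed by $\R$. Write $\F_{s,t}$ for the completed $\sigma$-field of their increments on $[s,t]$, and $\F_t=\F_{-\infty,t}$.

Equip $\h=\R^{d_0}\times\R^Z$ with the norm $|(\sigma,h)|^2=|\sigma|^2+\sum_z\gamma_zh(z)^2$, and fix an orthonormal basis $e_1,\dots,e_\ell$. For a predictable $\h$-valued process $f=(\sigma,h)$ put
$$dL_t(f)=\sigma\cdot dB_t+\sum_z h(z)\,(d\mathbb H^z_t-\gamma_z\,dt).$$

\begin{defn}
An \emph{observation space} is a subspace $V=V^B\times V^H$ of $\h$, where $V^H$ is spanned by the indicators of disjoint subsets of $Z$. Its filtration $\mathcal M^V$ is generated by the increments of $L(f)$, $f\in V$. The orthogonal projection onto $V$ is denoted by $\Pi_V$.
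\end{defn}

Thus an observer sees linear signals of $B$, which may include private noise. The observer may miss some types of default and confuse others. The spaces $V^H$ are exactly the subalgebras of $\R^Z$, with or without unit, so intersections of observation spaces are observation spaces.

By the chaos expansion \cite{Ito}, every $\xi\in L^2$ is an orthogonal sum of iterated integrals. The $n$-th kernel is defined on $\{t_1<\dots<t_n\}$ and takes values in $\h^{\otimes n}$. For a contraction $T$ of $\h$, let $\Gamma(T)$ apply $T^{\otimes n}$ to the $n$-th kernel. The chaos expansion for the observed noise shows that
$$\E[\xi|\mathcal M^V_t]=\Gamma(\Pi_V)\xi,\qquad \xi\in L^2(\F_t).$$

Fix observation spaces $V_1,\dots,V_r$, and put $V_*=\bigcap_iV_i$ and $\mathcal C=\mathcal M^{V_*}$. Denote the projections by $\Pi_i$ and $\Pi_*$, and set
$$E_i=\Gamma(\Pi_i),\qquad E_*=\Gamma(\Pi_*),\qquad P_i=\Pi_i-\Pi_*.$$
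For a word $w=i_1\cdots i_k$ of length $|w|=k$, let $E_w=E_{i_1}\cdots E_{i_k}$. Define $\Pi_w$ and $P_w$ in the same way, with $P_\emptyset=I-\Pi_*$. Then $\Pi_w=\Pi_*+P_w$ and $E_*E_w=E_*$.

\begin{lemma}\label{proj}
(i) We have $\|P_1\cdots P_r\|<1$ and $\mathcal C_t=\bigcap_i\mathcal M^{V_i}_t$.

(ii) Let $dX=b\,dt+dL(\phi)$, where $X_0\in L^2(\F_0)$ and $b,\phi$ are predictable and square integrable on bounded intervals. Then $E_wX$ has a c\`adl\`ag version with
$$d(E_wX)=E_wb\,dt+dL(\Pi_wE_w\phi).$$
The same holds with $*$ in place of $w$.
\end{lemma}

\begin{proof}
If $|P_1\cdots P_rf|=|f|$, then $f$ lies in the range of every $P_i$, so $f=0$. This gives the norm bound. Hence $(E_1\cdots E_r)^k\to E_*$ strongly, and a variable fixed by every $E_i$ is fixed by $E_*$. For (ii), the kernels of a stochastic integral are those of its integrand with one more time variable and one more tensor factor. Now apply $\Gamma(\Pi_w)$.
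\end{proof}

We call $\mathcal C$ the \emph{common knowledge}, or public, filtration. We always use the versions given by Lemma \ref{proj}. For $f=(\sigma,h)$ with $h>-1$, put
$$\psi(f)=\tfrac12|\sigma|^2+\sum_z\gamma_z\big[h(z)-\ln(1+h(z))\big].$$
The solution of $dY=Y_-\,dL(f)$ has almost sure exponent $-\psi(f)$. Jensen's inequality gives $\psi(\Pi_Vf)\le\psi(f)$.

\section{Nonlinear MFSDEs and Common Knowledge}

In this section we compare a positive solution with its common knowledge expectation. We then apply the comparison to an investment problem.

\subsection{Almost Sure Exponential Stability}

Let $X\ge0$ be a scalar process with
\begin{equation}\label{nl}
dX_t=b_t\,dt+dL_t(\phi_t),\qquad X_0=x_0>0,
\end{equation}
where $x_0$ is deterministic, and $b,\phi$ are predictable for $(\F_{0,t})$ and square integrable on bounded intervals. Typically $b_t$ and $\phi_t$ are nonlinear functions of $(t,\omega,X_t,E_1X_t,\dots,E_rX_t)$ and of a control. We use only the following bounds.

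\begin{assumption}\label{A1}
There are $K\ge1$ and $\kappa\in(0,1]$ such that, $dt\otimes d\mathbb P$-a.e.,
\begin{itemize}
\item[(i)] $\phi_t\in X_{t}\,\mathcal K$, where $\mathcal K=\{(\sigma,h):|\sigma|\le K,\ \kappa-1\le h\le K\}$;
\item[(ii)] $-KX_t+\kappa\sum_{i=1}^rE_iX_t\le b_t\le K\sum_{|w|\le K}E_wX_t$.
\end{itemize}
\end{assumption}

For a system in $\R_+^d$, one may take $X$ to be the sum of the components. Write $X^w=E_wX$ and $X^*=E_*X$. The first lemma shows that the state inherits the size of an expectation of order $k$ within $k$ units of time.

\begin{lemma}\label{step}
Let Assumption \ref{A1} hold. For every $n\in\mathbb N$ and every word $w$, and also for $w=*$, there is an $\F_{n+1}$-measurable $\zeta^w_n\ge1$ with $\E[(\zeta_n^w)^2|\F_n]\le C$, where $C$ does not depend on $w$ or $n$. For $n\le s\le t\le n+1$ and every word $w$,
\begin{equation}\label{steps}
X^w_t\ge\frac{X^w_s}{\zeta^w_n},\qquad
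X^w_{n+1}\ge\frac{\kappa X^{wi}_n}{\zeta^w_n\zeta^{wi}_n},\qquad
\frac{X^*_s}{\zeta^*_n}\le X^*_t\le\zeta^*_nX^*_s .
\end{equation}
\end{lemma}

\begin{proof}
The cone $\{(x,f):x\ge0,\ f\in x\mathcal K\}$ is closed and convex, so conditional expectations preserve it. Also $\Pi_V\mathcal K\subset\mathcal K$. By Lemma \ref{proj},
$$dX^w=E_wb\,dt+X^w_-\,dL(f^w)$$
for a predictable $\mathcal K$-valued process $f^w$. Let $G^w>0$ solve $dG^w=G^w_-\,dL(f^w)$ with $G^w_0=1$. Then $d(X^w/G^w)=(E_wb/G^w)\,dt$. By Assumption \ref{A1}(ii), for some constant $K'\ge K$,
$$E_wb\ge-KX^w+\kappa X^{wi},\qquad |E_*b|\le K'X^*.$$
Put $\zeta^w_n=e^{K'}\sup_{s,t\in[n,n+1]}G^w_t/G^w_s$. Integration gives the first and third statements in \eqref{steps}, and also
$$X^w_{n+1}\ge\frac{\kappa}{\zeta^w_n}\int_n^{n+1}X^{wi}_s\,ds.$$
The second statement follows by applying the first to $wi$. Both $G^w$ and $1/G^w$ solve linear equations whose coefficients are bounded uniformly in $w$. The usual conditional fourth moment estimates give the bound on $\zeta^w_n$.
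\end{proof}

Since each order costs a constant factor, we can only afford words of length $O(\ln n)$ at time $n$. For such words the $L^2$ bound on $E_wX_n-E_*X_n$ may be exponentially larger than $E_*X_n$. The next lemma uses positivity to overcome this. It relies on Borell's inequality \cite{Bor} (see also \cite{MOS}): on a Gaussian space, if $G\ge0$, $0<\eta<1/2$ and $p=1-2\eta^2$, then
\begin{equation}\label{borell}
\|\Gamma(\eta I)G\|_{-1}\ge\|G\|_p,\qquad\text{where }\|G\|_s=(\E G^s)^{1/s}.
\end{equation}

\begin{lemma}\label{rev}
Let $F_n\ge0$ be $\F_{0,n}$-measurable. Suppose that $\E F_n^2\le e^{cn}$ and that a.s. $E_*F_n\ge e^{-cn}$ for large $n$. If $\|P_{w_n}\|\le n^{-3}$, then a.s.
$$E_{w_n}F_n\ge n^{-3}E_*F_n\quad\text{for large }n.$$
\end{lemma}

\begin{proof}
Write $F=F_n$, $w=w_n$ and $\eta=n^{-3}$. By independence $E_w=E_w^BE_w^H$, where the two factors act on the Brownian path and on the defaults. Likewise $E_*=E_*^BE_*^H$.

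{\bf Step 1: Defaults.} Let $T$ be the matrix of $\Pi_w$ on $\R^Z$. It has nonnegative entries, $T\mathbf 1\le\mathbf 1$ and $\gamma T\le\gamma$. We claim that $E^H_w$ is the following Markov kernel. Each default of type $z$ independently receives type $z'$ with probability $T(z,z')$, and is erased with the remaining probability. Independent defaults are then added with intensities $\gamma-\gamma T$. Indeed, this kernel preserves the Poisson law. For bounded deterministic $g$, both operators map
$$e(g)=\exp\Big(-\int_0^n\sum_z\gamma_zg(t,z)\,dt\Big)\prod_{\text{defaults }(t,z),\ 0\le t\le n}(1+g(t,z))$$
to $e(Tg)$, and these functionals are total in $L^2$. The same description holds for $E_*^H$.

Each of the finitely many probabilities and intensities of $E_w^H$ is within $O(\eta)$ of its value for $E_*^H$. It is therefore at least $1-C\eta$ times that value. Let $N_n$ be the number of defaults in $[0,n]$, and put $G=E_*^H[F\mathbb I_{N_n\le n^2}]$. An output configuration with at most $n^2$ points contains at most $n^2$ added points. Comparing the densities of the two kernels gives, on $\{N_n\le n^2\}$ and for large $n$,
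\begin{equation}\label{doeb}
E^H_wF\ge e^{-C\eta n}(1-C\eta)^{2n^2}G\ge\tfrac12G .
\end{equation}
Since $\mathbb P(N_n>n^2)\le e^{Cn-n^2}$, we also have $\E[F\mathbb I_{N_n>n^2}]\le e^{Cn-n^2/2}$. By the Borel--Cantelli lemma, a.s. for large $n$,
\begin{equation}\label{trunc}
N_n\le n^2,\qquad E_*^BG\ge\tfrac12E_*F .
\end{equation}

{\bf Step 2: Brownian motion.} Freeze the defaults and the public part of $B$, and take norms with respect to the remaining Brownian motion. Then $\|G\|_1=E_*^BG$, and $E^B_w=\Gamma(D/\eta)\Gamma(\eta I)$ with $\|D\|\le\eta$. By Mehler's formula, $\Gamma(D/\eta)$ is a Markov operator preserving Wiener measure. Jensen's inequality and \eqref{borell} give $\|E_w^BG\|_{-1}\ge\|G\|_p$. Hence
$$\mathbb P\big(E^B_wG<n^{-2}\|G\|_p\big)\le n^{-2}.$$
H\"older's inequality gives
$$\|G\|_p\ge\|G\|_1\big(\|G\|_1/\|G\|_2\big)^{2(1-p)/p}.$$
By \eqref{trunc} and the hypotheses, a.s. $\|G\|_2/\|G\|_1\le e^{Cn}$ for large $n$. As $1-p=2n^{-6}$, we get $\|G\|_p\ge\frac12\|G\|_1$ for large $n$. The Borel--Cantelli lemma, \eqref{doeb} and \eqref{trunc} now give $E_wF\ge E_*F/(8n^2)$ for large $n$.
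\end{proof}

\begin{thm}\label{main1}
Under Assumption \ref{A1} there is a constant $q$ such that, almost surely,
$$t^{-q}\,\E[X_t|\mathcal C_t]\le X_t\le t^{q}\,\E[X_t|\mathcal C_t]\qquad\text{for all large }t.$$
Hence $X$ is almost surely exponentially stable if and only if $\E[X_t|\mathcal C_t]$ is. If $V_*=\{0\}$, almost sure exponential stability is equivalent to exponential decay of $\E X_t$.
\end{thm}

\begin{proof}
Gronwall's inequality gives $\E X_n^2\le e^{cn}$ for $n\ge1$. By \eqref{steps}, $X^*_n\ge x_0/\prod_{j<n}\zeta^*_j$, and the product has expectation at most $C^n$. After increasing $c$, a.s. $X_n^*\ge e^{-cn}$ for large $n$.

Let $w_n$ be the word $1\cdots r$ repeated $\lceil c'\ln n\rceil$ times, and let $k=k_n$ be its length. By Lemma \ref{proj}(i), we can choose $c'$ so that $\|P_{w_n}\|\le n^{-3}$. Lemma \ref{rev} then gives $X_n^{w_n}\ge n^{-3}X_n^*$ for large $n$.

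Apply the second inequality of \eqref{steps} $k$ times, removing the last letter of the word at each step. Then apply the first and third inequalities. For all $t\in[n+k,n+2k]$ we obtain
$$X_t\ge\kappa^kX_n^{w_n}/\Xi_n,\qquad X_t^*\le\Xi_n'X_n^*,$$
where $\Xi_n$ and $\Xi_n'$ are products of at most two variables $\zeta$ for each unit interval in $[n,n+2k]$. Successive conditioning bounds their expectations by $C^{2k}$. So a.s. both are at most $n^2C^{2k}$ for large $n$, and then
$$X_t/X_t^*\ge\kappa^kC^{-4k}n^{-7}\ge t^{-q}$$
for a constant $q\ge4$. The intervals $[n+k_n,n+2k_n]$ cover a half-line, which proves the lower bound.

For $t\in[n,n+1]$, \eqref{steps} gives $X_t/X_t^*\le\zeta_n^\emptyset\zeta_n^*\,X_{n+1}/X^*_{n+1}$. The last ratio has expectation one. By the Borel--Cantelli lemma the right side is at most $n^4$ for large $n$.
\end{proof}

\subsection{An Optimal Investment Problem}

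Let $\delta_1,\dots,\delta_r>0$, and let $\mathbb U$ be a compact convex subset of $\R\times\{(\sigma,h):h>-1\}$. A control is an $(\F_{0,t})$-predictable process $(a_t,f_t)\in\mathbb U$, consisting of a net return and a risk exposure. The wealth satisfies
\begin{equation}\label{wealth}
dX_t=\Big(a_tX_t+\sum_{i=1}^r\delta_iE_iX_t\Big)dt+X_{t-}\,dL_t(f_t),\qquad X_0=x_0>0.
\end{equation}
Picard iteration in the mean-field terms gives a unique square integrable solution. It is positive, by variation of constants. Define
$$g(a,f)=a+\sum_i\delta_i-\psi(\Pi_*f).$$

\begin{thm}\label{invest}
For every control, almost surely,
$$\min_{\mathbb U}g\le\liminf_{t\to\infty}\frac{\ln X_t}{t}\le\limsup_{t\to\infty}\frac{\ln X_t}{t}\le\max_{\mathbb U}g .$$
For a constant control $(a,f)$ the limit exists and equals $g(a,f)$. Thus \eqref{wealth} is almost surely exponentially stabilizable if and only if $\min_{\mathbb U}g<0$, and every maximizer of $g$ is growth-optimal.
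\end{thm}

\begin{proof}
By Theorem \ref{main1} we may replace $X$ by $X^*$. By convexity, $(\bar a_t,\bar f_t)=E_*[X_t(a_t,f_t)]/X_t^*$ lies in $\mathbb U$. Lemma \ref{proj} gives
$$dX^*=X^*_-\Big[\Big(\bar a+\sum_i\delta_i\Big)dt+dL(\Pi_*\bar f)\Big].$$
Hence $\ln X_t^*-\int_0^tg(\bar a_s,\bar f_s)\,ds$ is a martingale with predictable bracket $O(t)$. Such a martingale is a.s. $o(t)$.
\end{proof}

In Problem \ref{p1}, $V_*$ is the first coordinate axis if $\varepsilon=0$ and is $\{0\}$ otherwise. This gives the answer stated in the introduction.

\begin{remark}
After the last default, and conditionally on the information at that time, the wealth equation of \cite{GHWK} has the form \eqref{wealth} with $r=1$, $V_1=\{0\}$ and $Z=\emptyset$. For constant $a$, $\sigma$ and $\delta_1$, the stability conditions of \cite[Assumption 5.2]{GHWK} read $a<\sigma^2/2$ and $2\delta_1\le\sigma^2$. They are not sufficient for almost sure stability. The values $a=0$, $\delta_1=1$, $\sigma=2$ satisfy them and give exponent $1$. When $\delta_1>0$, the exact condition is $a+\delta_1<0$.
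\end{remark}

\section{Stability of Linear MFSDEs}

We now drop positivity. Consider
\begin{equation}\label{lin}
dX=\sum_{v}A_vE_vX\,dt+\sum_{v,\alpha}C_{v\alpha}E_vX_-\,dL(e_\alpha),\qquad X_0=\xi\in L^2(\F_0;\R^d),
\end{equation}
where $v$ runs over a finite set of words and $A_v,C_{v\alpha}$ are constant $d\times d$ matrices. This includes the closed loops produced by constant linear feedbacks of the state and its conditional means. Picard iteration gives a unique solution.

\begin{defn}
The \emph{almost sure exponent} $\Lambda$ of \eqref{lin} is the infimum of all $\lambda$ such that, for every $\xi\in L^2(\F_0;\R^d)$,
$$\sup_{t\ge0}\ \sup_w\ e^{-\lambda t}|E_wX_t|<\infty\quad\text{a.s.}$$
\end{defn}

So $\Lambda<0$ means that the state and all its iterated expectations decay almost surely at a common exponential rate. The initial state may depend on the whole past. A particular solution, or the state alone, may decay faster.

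\begin{assumption}\label{A2}
We have $r\ge2$, and $V_i\cap V_j=V_*$ whenever $i\ne j$.
\end{assumption}

This is automatic for two observers. It also holds when each observer sees a public signal and a Brownian signal blurred by independent private noise. It gives $\rho:=\max_{i\ne j}\|P_iP_j\|<1$. We impose it for the rest of this section.

\subsection{Local Systems}

Regard the $P_w$ as operators on $\kk=V_*^\perp$. Let $S$ be the set of all $P_w$, and let $|D|$ be the Hilbert--Schmidt norm. A word of length $k\ge1$ without equal adjacent letters satisfies $\|P_w\|\le\rho^{k-1}$. So for $\delta>0$ the set
$$S_\delta=\{D\in S:|D|\le\delta/2\}$$
has finite complement in $S$. By Pythagoras' theorem,
\begin{equation}\label{mono}
DP_v\ne D\quad\Longrightarrow\quad|DP_v|<|D|.
\end{equation}
For $\xi\in L^2$ write $\xi(D)=\Gamma(\Pi_*+D)\xi$. By Lemma \ref{proj}, the iterated expectations solve the closed infinite system
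\begin{equation}\label{hier}
dX(D)=\sum_vA_vX(DP_v)\,dt+\sum_{v,\alpha}C_{v\alpha}X_-(DP_v)\,dL\big((\Pi_*+D)e_\alpha\big),\qquad D\in S.
\end{equation}

We associate with \eqref{hier} three families of finite-dimensional SDEs without mean-field terms. For $D\in S\setminus\{0\}$, let $\lambda_D$ be the top Lyapunov exponent of
\begin{equation}\label{loc1}
dY=\sum_{v:\,DP_v=D}\Big[A_vY\,dt+\sum_\alpha C_{v\alpha}Y_-\,dL\big((\Pi_*+D)e_\alpha\big)\Big],\qquad Y\in\R^d.
\end{equation}
If $D=P_w$ and $w$ ends in $i$, Assumption \ref{A2} shows that the sum is over $v\in i^*:=\{\emptyset,i,ii,\dots\}$.

Call a word \emph{mixed} if it contains two different letters. Let $\mathcal E_0=\R$. For $n\ge1$, let $\mathcal E_n\subset\kk^{\otimes n}$ be the span of the ranges of $P_w^{\otimes n}$ over mixed words $w$. It is invariant under every $P_i^{\otimes n}$. Let $\mu_n$ be the top exponent of
\begin{equation}\label{loc2}
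dY=\sum_v\Big[(A_v\otimes P_v^{\otimes n})Y\,dt+\sum_\alpha(C_{v\alpha}\otimes P_v^{\otimes n})Y_-\,dL(\Pi_*e_\alpha)\Big],\qquad Y\in\R^d\otimes\mathcal E_n.
\end{equation}
For $n=0$ this is the equation of $E_*X$.

Finally, let $\mathcal I$ be the set of $i$ such that $P_iP_j\ne0$ for some $j\ne i$. For $i\in\mathcal I$, let $\nu_i$ be the top exponent of the \emph{limit system}
\begin{equation}\label{loc3}
dY=\sum_{v\in i^*}\Big[A_vY\,dt+\sum_\alpha C_{v\alpha}Y_-\,dL(\Pi_*e_\alpha)\Big]=:\bar AY\,dt+\sum_\beta\bar C_\beta Y_-\,dL(e_\beta).
\end{equation}
We call it \emph{irreducible} if its jumps act by invertible matrices and the matrices $\bar A,\bar C_\beta$ have no common invariant subspace other than $\{0\}$ and $\R^d$. Empty suprema, and exponents on the zero space, are $-\infty$.

We need flows with operator coefficients. Put $dL^0=dt$ and $dL^\beta=dL(e_\beta)$. For $\beta\in\{0,\dots,\ell\}^k$, let $I_\beta(t)$ be the iterated integral of $dL^{\beta_1}\cdots dL^{\beta_k}$ over $0<t_1<\dots<t_k\le t$. For bounded operators $G=(G_0,\dots,G_\ell)$ on a Banach space, define
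\begin{equation}\label{series}
\Phi^G_t=\sum_{k\ge0}\sum_{\beta}G_{\beta_k}\cdots G_{\beta_1}I_\beta(t),\qquad R_t(K)=\sum_{k\ge0}\sum_\beta K^k|I_\beta(t)|.
\end{equation}

\begin{lemma}\label{flow}
(i) For each $K$ there is $c$ such that a.s. $R_k(K)\le e^{ck}$ for large $k$.

(ii) The exponent $\lambda(G)=\lim_kk^{-1}\ln\|\Phi_k^G\|=\limsup_tt^{-1}\ln\|\Phi^G_t\|$ exists a.s. in $[-\infty,\infty)$. It is deterministic and upper semicontinuous in $G$ for the operator norm.

(iii) If $G$ is block triangular with finitely many blocks, then $\lambda(G)$ is at most the largest exponent of a diagonal block.
\end{lemma}

\begin{proof}
Induction gives $\E I_\beta(t)^2\le t^k/k!$ for $t\le1$. By Doob's inequality, $\sup_{t\le1}R_t(K)\in L^2$. Splitting the iterated integrals at an intermediate time shows that $R$ is submultiplicative and that $\Phi^G$ is a cocycle with independent increments. The law of large numbers gives (i).

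Kingman's theorem \cite{King} gives the limit in (ii) and the formula $\lambda(G)=\inf_kk^{-1}\E\ln\|\Phi^G_k\|$. The $L^2$ bound controls non-integer times. Each term in the infimum is upper semicontinuous, by Fatou's lemma and domination by $\ln R_k(K)$.

For (iii), rescaling the blocks leaves $\lambda(G)$ unchanged and makes the off-diagonal blocks arbitrarily small. Now use (ii).
\end{proof}

\begin{lemma}\label{tail}
The Hilbert direct sum of the systems \eqref{loc2}, $n\ge0$, has exponent at most $\max\{\sup_n\mu_n,\max_{i\in\mathcal I}\nu_i\}$. If $V_*=\{0\}$, then $\nu_i\le\sup_n\mu_n$ for all $i\in\mathcal I$.
\end{lemma}

\begin{proof}
Let $n\ge1$ and $p_i=P_i^{\otimes n}|_{\mathcal E_n}$. Then $p_i\ne0$ exactly when $i\in\mathcal I$. The map
$$J:\mathcal E_n\to\bigoplus_{i\in\mathcal I}p_i\mathcal E_n,\qquad Jy=(p_iy)_i,$$
is injective, because $\mathcal E_n$ lies in the sum of the ranges of the $P_i^{\otimes n}$. Also $JJ^*=(p_ip_j)_{i,j}=I+O(\rho^n)$. So for large $n$, $J$ is invertible and $\|J^{\pm1}\|\le2$. If $\pi_i$ is the $i$-th coordinate projection, then $p_i=J^*\pi_iJ$. Hence
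$$Jp_iJ^{-1}=JJ^*\pi_i=\pi_i+O(\rho^n).$$
After conjugation, \eqref{loc2} is therefore an $O(\rho^n)$ perturbation of a direct sum of copies of the systems \eqref{loc3}, in which every $i\in\mathcal I$ occurs. Apply Lemma \ref{flow}(ii) to the sum of these models over all large $n$, perturbed only in the summands $n\ge N$. It shows that the exponent of the tail $n\ge N$ has upper limit at most $\max_i\nu_i$ as $N\to\infty$. The finitely many other summands have exponents $\mu_n$. This proves the first claim.

If $V_*=\{0\}$, the systems are deterministic and the exponents are spectral abscissas. Take a small circle around an eigenvalue of a limit drift matrix. The resolvents of the models are bounded on this circle, uniformly in $n$. So the Riesz projection of the perturbed matrix is nonzero for large $n$, and $\liminf_n\mu_n\ge\nu_i$.
\end{proof}

\subsection{The Almost Sure Exponent}

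\begin{thm}\label{main2}
Let Assumption \ref{A2} hold, and put
$$\Lambda_0=\max\Big\{\sup_{D\in S\setminus\{0\}}\lambda_D,\ \sup_{n\ge0}\mu_n\Big\}.$$
Then $\Lambda_0\le\Lambda\le\max\{\Lambda_0,\max_{i\in\mathcal I}\nu_i\}$. Moreover, $\Lambda=\Lambda_0$ if $d=1$, if $V_*=\{0\}$, or if every limit system is irreducible.
\end{thm}

\begin{proof}
The coefficients of \eqref{hier} are bounded operators on $\ell^\infty(S;\R^d)$:
$$(G_0Y)(D)=\sum_vA_vY(DP_v),\qquad (G_\beta Y)(D)=\sum_{v,\alpha}\langle e_\beta,(\Pi_*+D)e_\alpha\rangle\,C_{v\alpha}Y(DP_v).$$
Let $\Phi$ be their flow. Step 1 will show that $\xi(\cdot)$ is a.s. bounded. Iterating \eqref{hier} then gives $X_t(\cdot)=\Phi_t\xi(\cdot)$, since the remainders tend to zero in $L^2$. The proof has five steps.

{\bf Step 1: Upper bound.} Let $Q_n$ be the orthogonal projection onto $\mathcal E_n$. Let $\mathcal T$ be the Hilbert space of sequences $x=(x_n)_{n\ge0}$, where $x_n=Q_nx_n$ is an operator on $\kk^{\otimes n}$ and $\|x\|^2=\sum_n|x_n|^2<\infty$. Fix $0<\delta<1/\ell$. We associate with $x$ the function
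$$x(D)=\sum_n\delta^{-n}\tr(D^{\otimes n}x_n),\qquad D\in S_\delta,$$
which is bounded by $2\|x\|$. A nonzero $D\in S_\delta$ comes from a mixed word, and so does its transpose. Hence $D^{\otimes n}Q_n=D^{\otimes n}$ for all $D\in S_\delta$. Two operations on functions are therefore realized on $\mathcal T$.
\begin{itemize}
\item The substitution $D\mapsto DP_v$ is realized by $x_n\mapsto P_v^{\otimes n}x_n$.
\item Multiplication by $\tr(DN)$ is realized by sending $x_n$ to $\delta Q_{n+1}(N\otimes x_n)$ in degree $n+1$. This operator has norm at most $\delta|N|$.
\end{itemize}
So the restriction of \eqref{hier} to $S_\delta$ lifts to $\R^d\otimes\mathcal T$. The lifted coefficients are within $O(\delta)$ of those of a direct sum of copies of the systems \eqref{loc2}, and that sum does not depend on $\delta$. Let $\lambda>\max\{\Lambda_0,\max_i\nu_i\}$. By Lemmas \ref{flow}(ii) and \ref{tail}, the lifted system has exponent below $\lambda$ when $\delta$ is small.

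Adjoin one copy of $\R^d$ for each $D\in S\setminus S_\delta$. This lifts the whole hierarchy. By \eqref{mono} the lift is block triangular, and the new diagonal blocks are the systems \eqref{loc1}. By Lemma \ref{flow}(iii) its exponent is below $\lambda$.

It remains to lift the initial state, one component at a time. Let $\xi_n$ be the part of the chaos expansion of $\xi$ with exactly $n$ tensor factors in $\kk$ and all others in $V_*$. An operator $N$ on $\kk^{\otimes n}$ acts on those $n$ factors, and $\xi(D)=\sum_nD^{\otimes n}\xi_n$. Expanding in matrix units gives $N\xi_n=\tr(Ny_n)$ for a random matrix $y_n$ with $\E|y_n|^2\le\ell^{2n}\E|\xi_n|^2$. Then $x_n=\delta^nQ_ny_n$ satisfies $\E\|x\|^2\le\E|\xi|^2$, and $x(D)=\xi(D)$ on $S_\delta$. Thus $\xi(\cdot)$ is a.s. bounded, and $\Lambda\le\lambda$.

{\bf Step 2: Polynomial initial data.} From now on fix $\lambda>\Lambda$. Define the random seminorm
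$$M(Y)=\sup_{k\in\mathbb N}e^{-\lambda k}\|\Phi_kY\|_\infty\in[0,\infty].$$
We claim that there are a constant $c_0$ and an a.s. finite $K_0$ such that
\begin{equation}\label{poly}
M(qx)\le K_0c_0^n|x|
\end{equation}
for all $x\in\R^d$, all $n$, and all monomials $q$ of degree $n$ in the entries of $D$.

Let $f_1,\dots,f_p$ be an orthonormal basis of $\kk$; the case $p=0$ is immediate. Cut $(-\infty,0]$ into blocks of $p$ unit intervals. Let $N_j$ be the $p\times p$ matrix whose $(a,b)$ entry is the increment of $L(f_b)$ over the $a$-th interval of block $j$. These matrices are independent and identically distributed. They are invertible with positive probability, because their rows are independent with identity covariance. Moreover, $\Gamma(\Pi_*+D)N_j=N_jD$ entrywise.

Let $\mathcal X_N$ be the family of variables $\chi=x\chi_1\cdots\chi_N$, where $x$ is a coordinate vector and $\chi_j$ is either $1$ or an entry of $N_j$. By independence, $\chi(D)$ is obtained by replacing each $N_j$ by $N_jD$. Put $\tau=1/(2p(p^2+1))$. For any choice of signs, the series
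$$\xi^\varepsilon=\sum_N\tau^N\sum_{\chi\in\mathcal X_N}\varepsilon_{N,\chi}\,\chi$$
converges absolutely in $L^2$. Since $\E\|\chi(\cdot)\|_\infty\le p^{N/2}$, the corresponding series of functions a.s. converges absolutely in $\ell^\infty$. For each choice of signs, $M(\xi^\varepsilon(\cdot))<\infty$ a.s.

Now take independent uniform signs. By Fubini's theorem, for almost every $\omega$ there is $K_1$ such that $M(\xi^\varepsilon(\cdot))\le K_1$ on a set of signs of probability greater than $1/2$. For any prescribed coordinate, this set contains two sequences that differ only there. Subtracting them gives $M(\chi(\cdot))\le K_1\tau^{-N}$ for all $\chi\in\mathcal X_N$ and all $N$.

Choose $c$ with $\mathbb P(\|N_j^{-1}\|\le c)\ge2/c$. By the law of large numbers, there is an a.s. finite $K_2$ such that, for every $n$, at least $n$ of the first $cn+K_2$ blocks satisfy $\|N_j^{-1}\|\le c$. Use the identity $D=N_j^{-1}(N_jD)$ with a different such block for each factor of $q$. For a coordinate vector $x$, this writes $qx$ as a linear combination of functions $\chi(\cdot)$, with $\chi\in\mathcal X_N$ and $N\le cn+K_2$. The coefficients have total absolute value at most $(pc)^n$. This proves \eqref{poly}.

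{\bf Step 3: $\lambda_{D_0}\le\lambda$ for $D_0\in S\setminus\{0\}$.} Let $S'$ be the set of all $D_0P_w$ different from $D_0$. By \eqref{mono}, $S'$ is stable under right multiplication by each $P_i$. So $(\Phi_kY)(D_0)$ depends only on the values of $Y$ on $S'\cup\{D_0\}$. If $Y$ vanishes on $S'$, it equals $\Phi_k^{D_0}Y(D_0)$, where $\Phi^{D_0}$ is the flow of \eqref{loc1}.

Fix $\epsilon,\delta>0$. Choose a polynomial $g$ with $g(D_0)=1$ which vanishes on the finite set $S'\setminus S_\delta$. Put
$$q_n(D)=g(D)\big(\langle D,D_0\rangle/|D_0|^2\big)^n.$$
Then $q_n(D_0)=1$, and $|q_n|\le C_g(\delta/|D_0|)^n$ on $S'$. By \eqref{poly} and Lemma \ref{flow}(i), for large $k$ and all $n$,
$$\|\Phi^{D_0}_k\|\le C_gK_0c_1^ne^{\lambda k}+C_g(\delta/|D_0|)^ne^{ck},$$
where $c$ and $c_1$ do not depend on $\delta$. Taking $n=\lceil\epsilon k\rceil$ yields
$$\lambda_{D_0}\le\max\big\{\lambda+\epsilon\ln c_1,\ c+\epsilon\ln(\delta/|D_0|)\big\}.$$
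Let $\delta\to0$ and then $\epsilon\to0$.

{\bf Step 4: $\mu_n\le\lambda$ for $n\ge0$.} Let $\Psi$ be the flow of \eqref{loc2}. Fix $i\ne j$, and put $H=P_iP_jP_i$. Let $a$ be a unit eigenvector of $H^{\otimes n}$ with eigenvalue $\theta>0$. Fix a word $w$ and a unit vector $y\in\R^d\otimes\mathcal E_n$. The function
$$Y(D)=(I\otimes a^\top D^{\otimes n})y$$
is a polynomial, so $M(Y)<\infty$.

Write $H=\sum_s\eta_sO_s$, with eigenvalues $0<\eta_s<1$ and orthogonal projections $O_s$. For $m\ge1$, expand $(\Phi_kY)(H^mP_w)$ by \eqref{series}. The terms depend on $m$ only through factors of the two forms
\begin{align*}
\langle e_\beta,(\Pi_*+H^mP_{w'})e_\alpha\rangle&=\langle e_\beta,\Pi_*e_\alpha\rangle+\sum_s\eta_s^m\langle e_\beta,O_sP_{w'}e_\alpha\rangle,\\
Y(H^mP_{w'})&=\theta^m(I\otimes a^\top P_{w'}^{\otimes n})y .
\end{align*}
Let $\Theta$ be the set of finite products of the $\eta_s$, including $1$. Collecting terms gives
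\begin{equation}\label{dirichlet}
(\Phi_kY)(H^mP_w)=\theta^m\sum_{\eta\in\Theta}\eta^mc_k(\eta),\qquad\sum_\eta|c_k(\eta)|\le R_k(K),
\end{equation}
where $K$ is a constant and $c_k(\eta)$ does not depend on $m$. The term $\eta=1$ arises only by choosing $\Pi_*$ in every factor. Hence
$$c_k(1)=(I\otimes a^\top P_w^{\otimes n})\Psi_ky .$$

Choose a polynomial $g$ with $g(1)=1$ which vanishes on the finite set $\Theta\cap[\delta,1)$. Divide \eqref{dirichlet} by $\theta^m$ and sum over $m$ against the coefficients of $z^Ng(z)$, where $N\ge1$. For large $k$ this gives
$$|c_k(1)|\le C_g\theta^{-N}M(Y)e^{\lambda k}+C_g\delta^Ne^{ck}.$$
Take $N=\lceil\epsilon k\rceil$. As in Step 3, $\limsup_kk^{-1}\ln|c_k(1)|\le\lambda$.

Every mixed word contains a pair $ij$ of different adjacent letters, and $(P_iP_j)^{\otimes n}$ has the same range as $H^{\otimes n}$. So the vectors $(P_w^{\otimes n})^\top a$ span $\mathcal E_n$ as $i,j,a,w$ vary. Finitely many of the quantities $c_k(1)$ therefore control $\|\Psi_k\|$, and $\mu_n\le\lambda$. Together with Step 3 this proves $\Lambda_0\le\Lambda$.

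{\bf Step 5: Equality.} We show that $\nu_i\le\Lambda_0$ for $i\in\mathcal I$. If $V_*=\{0\}$, this is Lemma \ref{tail}.

Suppose that \eqref{loc3} is irreducible. A subspace that is a.s. invariant under its flow at time $t$ is invariant under the mean $e^{t\bar A}$ and the first chaos kernels $e^{(t-s)\bar A}\bar C_\beta e^{s\bar A}$. For small $t$ it is then invariant under $\bar A$ and all $\bar C_\beta$, so it is trivial. We use the following theorem of Furstenberg and Kifer \cite{FK}. Suppose that laws on $GL_d(\R)$ converge weakly, that $\ln^+\|g^{\pm1}\|$ are uniformly integrable under them, and that the limit law has no nontrivial invariant subspace. Then the top exponents converge.

Choose $j\ne i$ with $H=P_iP_jP_i\ne0$. The coefficients of \eqref{loc1} for $D=H^m$ converge to those of \eqref{loc3}, so the flows at time $t$ converge a.s. For large $m$ the jump matrices have uniformly bounded inverses, so these flows and their inverses are bounded in $L^2$. Hence $\lambda_{H^m}\to\nu_i$.

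If $d=1$, either \eqref{loc3} is irreducible, or one of its jumps sends the state to zero and $\nu_i=-\infty$. This completes the proof.
\end{proof}

\subsection{Two Filtrations}

We can now solve Problem \ref{p1}, in the sense of $\Lambda$, with defaults and with interactions of arbitrary sign.

\begin{cor}
Let $r=2$, suppose that $\rho=\|P_1P_2\|>0$, and let $f=(\sigma,h)$ with $h>-1$. The scalar equation
$$dX=(aX+b_1E_1X+b_2E_2X)\,dt+X_-\,dL(f)$$
has exponent $\Lambda=a+\max\{-\psi(f),\ \beta-\psi(\Pi_*f)\}$, where
$$\beta=\begin{cases}
b_1+b_2,& b_1,b_2\ge0,\\
\max\{b_1,b_2\},& b_1b_2<0,\\
\frac12\big(b_1+b_2+\sqrt{(b_1-b_2)^2+4b_1b_2\rho^2}\,\big),& b_1,b_2\le0.
\end{cases}$$
\end{cor}

\begin{proof}
The empty word gives $\lambda_D=a-\psi(f)$. A word $w$ ending in $i$ gives $a+b_i-\psi(\Pi_wf)$. By Jensen's inequality and Lemma \ref{proj}(i), the supremum over such words is $a+b_i-\psi(\Pi_*f)$. Next, $\mu_0=a+b_1+b_2-\psi(\Pi_*f)$.

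For $n\ge1$, the principal angle decomposition splits $\mathcal E_n$ into planes. On each of them, $P_1^{\otimes n}$ and $P_2^{\otimes n}$ project onto lines whose angle has cosine $\theta\in(0,\rho]$. The value $\theta=\rho$ occurs for $n=1$. Such a plane has exponent
$$a-\psi(\Pi_*f)+\tfrac12\big(b_1+b_2+\sqrt{(b_1-b_2)^2+4b_1b_2\theta^2}\,\big).$$
The last term is monotone in $\theta$ and equals $\max\{b_1,b_2\}$ at $\theta=0$. Theorem \ref{main2} gives the result.
\end{proof}

The following example shows that the systems \eqref{loc1} cannot be restricted to words of a length depending only on the dimensions.

\begin{example}
Let $\h=\R^4$ with $Z=\emptyset$, and let $0<\rho_1<\rho_2<1$. Let $V_1$ be spanned by $e_1,e_2$, and $V_2$ by the vectors $\rho_je_j+(1-\rho_j^2)^{1/2}e_{j+2}$, $j=1,2$. Then $V_*=\{0\}$. Identify $\R^2$ with $\mathbb C$ and consider
$$dX=aX\,dt+E_1X\,(dB^1+\mathrm i\,dB^2).$$
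The alternating word of length $k+1$ ending in $1$ gives $\lambda_D=a+\frac12(\rho_2^{2k}-\rho_1^{2k})$. All other local exponents equal $a$. Fix $k_0\ge1$, and choose $\rho_2^{2k_0}=1/2$ and $\rho_1=\rho_2^2$. Then $\Lambda=a+1/8$, and this value is attained only at $k=k_0$. For $a$ slightly larger than $-1/8$, the only unstable local system belongs to an expectation of order $k_0+1$.
\end{example}

\section{Conclusions}

We have studied the almost sure stability of MFSDEs with Poisson defaults and observers who see different fixed parts of the noise. Under Assumption \ref{A1}, a positive nonlinear solution has the same exponent as its common knowledge expectation. This solves the stabilization and long-run investment problems for \eqref{wealth}. Under Assumption \ref{A2}, the exponent of a linear system and its iterated expectations is given by finite-dimensional SDEs in the three cases of Theorem \ref{main2}.

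Three questions are left open: (i) whether $\Lambda=\Lambda_0$ also when $d\ge2$, $V_*\ne\{0\}$ and a limit system is reducible; (ii) the linear theory without Assumption \ref{A2}; (iii) delayed information and random default intensities, both of which are allowed in the model of \cite{GHWK}.

\begin{thebibliography}{99}
\bibitem{Bab} S. Babichenko, Forecasting and manipulating the forecasts of others, arXiv:2603.12140.
\bibitem{Bor} C. Borell, Positivity improving operators and hypercontractivity, Math. Z. 180 (1982), 225--234.
\bibitem{BM} J.-P. Bouchaud and M. M\'ezard, Wealth condensation in a simple model of economy, Physica A 282 (2000), 536--545.
\bibitem{DQ} X. Ding and H. Qiao, Stability for stochastic McKean--Vlasov equations with non-Lipschitz coefficients, arXiv:1905.07883.
\bibitem{FK} H. Furstenberg and Y. Kifer, Random matrix products and measures on projective spaces, Israel J. Math. 46 (1983), 12--32.
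\bibitem{GHWK} Z. Gou, N.-J. Huang, M.-H. Wang and J.-H. Kang, Optimal control and stabilization for MFSDEs with multiple defaults, arXiv preprint, first posted October 2020.
\bibitem{HLY} J. Huang, X. Li and J. Yong, A linear-quadratic optimal control problem for mean-field stochastic differential equations in infinite horizon, Math. Control Relat. Fields 5 (2015), 97--139.
\bibitem{Ito} K. It\^o, Spectral type of the shift transformation of differential processes with stationary increments, Trans. Amer. Math. Soc. 81 (1956), 253--263.
\bibitem{KMP} A. Kalinin, T. Meyer-Brandis and F. Proske, Stability, uniqueness and existence of solutions to McKean--Vlasov SDEs in arbitrary moments, arXiv:2205.02176.
\bibitem{Kelly} J. L. Kelly, A new interpretation of information rate, Bell System Tech. J. 35 (1956), 917--926.
\bibitem{Kh} R. Khasminskii, Stochastic Stability of Differential Equations, 2nd ed., Springer, 2012.
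\bibitem{King} J. F. C. Kingman, Subadditive ergodic theory, Ann. Probab. 1 (1973), 883--909.
\bibitem{Mao} X. Mao, Stochastic stabilization and destabilization, Systems Control Lett. 23 (1994), 279--290.
\bibitem{MOS} E. Mossel, K. Oleszkiewicz and A. Sen, On reverse hypercontractivity, Geom. Funct. Anal. 23 (2013), 1062--1097.
\bibitem{Rub} A. Rubinstein, The electronic mail game: strategic behavior under ``almost common knowledge'', Amer. Econ. Rev. 79 (1989), 385--391.
\bibitem{Rue} D. Ruelle, Zeta-functions for expanding maps and Anosov flows, Invent. Math. 34 (1976), 231--242.
\bibitem{Samet} D. Samet, Iterated expectations and common priors, Games Econom. Behav. 24 (1998), 131--141.
\bibitem{SWX} J. Shi, G. Wang and J. Xiong, Stochastic linear quadratic Stackelberg differential game with overlapping information, arXiv:1804.07466.
\bibitem{SYZ} J. Sun, L. Yuan and X. Zuo, Stabilizability for mean-field stochastic linear systems, arXiv:2612.42265.
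\bibitem{Town} R. M. Townsend, Forecasting the forecasts of others, J. Polit. Econ. 91 (1983), 546--588.
\bibitem{WY} H. Wang and J. Yong, Mean-field stochastic linear-quadratic optimal controls: roles of expectation and conditional expectation operators, arXiv:2507.16582.
\end{thebibliography}

\end{document}
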